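\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}

\def\R{\mathbb{R}}
\def\P{\mathcal{P}}
\def\Q{\mathcal{Q}}
\def\m{\mathfrak{m}}
\def\hv{\mathit{hv}}
\def\Hv{\mathit{Hv}}

\newtheorem{observation}{Observation}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{Supporting Line Approach to Weighted Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The entropy of a measurable cover can be defined by splitting either the space or the measure. \'Smieja proved that the two definitions agree for entropies $f(\sum_i g(x_i))$ with continuous $f$ and $g$, where $f$ is increasing and $g$ is concave and subadditive, or $f$ is decreasing and $g$ is convex and superadditive. In this paper we give a short, self-contained proof of that theorem. One estimate with supporting lines yields both inequalities, and neither majorization nor continuity is used. As an application, we recover his bounds for the Tsallis entropy of a finite mixture.
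\end{abstract}

\textbf{Keywords: } entropy of a cover, weighted entropy, supporting line, mixture of measures, lossy coding

\section{Introduction}

In lossy coding, entropy measures the cost of describing data with a prescribed accuracy. The accuracy is specified by a family $\Q$ of measurable subsets of a probability space $(X,\Sigma,\mu)$. A deterministic code is a partition $\P$ whose cells lie in members of $\Q$, and its cost is
$$
h(\mu;\P)=f\Big(\sum_{P\in\P}g(\mu(P))\Big).
$$
Suitable choices of $f$ and $g$ give the Shannon, R\'enyi and Tsallis entropies. A random code instead writes $\mu$ as a sum of measures $\m_Q$, one on each $Q\in\Q$. Its cost, the weighted entropy, is given by the same formula with the masses $\m_Q(X)$.

The two kinds of codes have the same infimal cost. This was shown for the Shannon entropy by \citet{STa} and for the R\'enyi entropy by \citet{STb}. The general theorem, under the condition on $f$ and $g$ recalled in Definition \ref{cgef}, is the main result of \citet[Theorem 3.1]{Sm}. Its proof, modelled on the earlier ones, has two parts. One inequality comes from merging cells and using the subadditivity of $g$. For the other, the sets are ordered by weight and made disjoint, the new masses are shown to majorize the old ones, and the Hardy--Littlewood--P\'olya theorem is applied. That theorem is needed for infinite sequences, a case proved separately in \citet[Appendix A]{STa}. A related reduction for partitions and the Shannon entropy was obtained by \citet{STc} through successive exchanges of mass and dominated convergence.

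In this paper we keep the partition used by \'Smieja and Tabor and simplify the argument in two ways. First, we bound $g$ by its supporting lines and note that mass only moves to lines of smaller or equal slope. The required inequality then holds term by term in a double series. We need no majorization theorem, no summation by parts and no passage from finite to infinite families. Second, we let several measures sit on the same member of $\Q$. The one estimate then applies to both kinds of codes and gives both inequalities, so the merging argument is not needed either.

Supporting lines are a classical tool. Together with summation by parts, they give a textbook proof of the finite Hardy--Littlewood--P\'olya theorem. In facility location they turn a concave cost into an opening cost plus a price per unit (see \citealp{MS}). For the Shannon entropy, choosing the smallest slope amounts to choosing the shortest admissible codeword, as in the encoding step of entropy-constrained quantization \citep{CLG}. Our contribution is the direct proof built from these ideas. Apart from dropping continuity, we claim no new theorem.

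\section{Classical and Weighted Entropy}

In this section we collect the definitions, following \citet{Sm}. Throughout, $(X,\Sigma,\mu)$ is a probability space and $\Q\subset\Sigma$ is an arbitrary, possibly uncountable, family. We write $\mu_{|P}(A):=\mu(A\cap P)$.

A \emph{$\mu$-partition} is a countable family $\P\subset\Sigma$ of disjoint sets whose union has measure one. We write $\P\prec\Q$ if each member of $\P$ is contained in a member of $\Q$. By $W(\mu;\Q)$ we denote the set of all families $\m=(\m_Q)_{Q\in\Q}$ of measures on $(X,\Sigma)$ such that
$$
\m_Q(X\setminus Q)=0 \text{ for all } Q\in\Q, \qquad \sum_{Q\in\Q}\m_Q=\mu.
$$
As the masses $\m_Q(X)$ add up to one, only countably many are nonzero.

\begin{definition}
Given functions $f$ and $g$, we put
$$
h(\mu;\P):=f\Big(\sum_{P\in\P}g(\mu(P))\Big), \qquad
\hv(\mu;\m):=f\Big(\sum_{Q\in\Q}g(\m_Q(X))\Big),
$$
where terms of mass zero are omitted. The \emph{classical} and the \emph{weighted entropy} of $\Q$ are
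\begin{align*}
H(\mu;\Q)&:=\inf\{h(\mu;\P): \P \text{ is a $\mu$-partition and } \P\prec\Q\},\\
\Hv(\mu;\Q)&:=\inf\{\hv(\mu;\m): \m\in W(\mu;\Q)\},
\end{align*}
with $\inf\emptyset=\infty$.
\end{definition}

\begin{definition}\label{cgef}
Continuous functions $f:\R\to\R$ and $g:[0,1]\to\R$ satisfy the \emph{condition of general entropy function} (CGEF) if either $f$ is increasing and $g$ is concave and subadditive, or $f$ is decreasing and $g$ is convex and superadditive.
\end{definition}

Subadditivity gives $g(0)\le 2g(0)$, and superadditivity gives the reverse. This leads to the only consequence of the CGEF that we use.

\begin{observation}\label{obs}
Under the CGEF one of the following holds:
\begin{enumerate}
\item[(A)] $f$ is nondecreasing, $g:[0,1]\to\R$ is concave and $g(0)\ge0$;
\item[(B)] $f$ is nonincreasing, $g:[0,1]\to\R$ is convex and $g(0)\le0$.
\end{enumerate}
\end{observation}

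Replacing $f(x)$ by $f(-x)$ and $g$ by $-g$ turns (B) into (A) and changes no entropy. Under (A) we have $g(x)\ge xg(1)$, so the sums above are well defined in $(-\infty,\infty]$. At an infinite argument $f$ is understood as its limit. It is enough for $f$ to be defined and monotone on the possible values of the sums, which accommodates the logarithm in the R\'enyi entropy.\footnote{\citet{Sm} treats entropies as elements of $[0,\infty]$; we do not need to assume that they are nonnegative. He too omits zero masses from weighted sums. For partitions this convention does not affect $H$: null cells can be deleted, and under (A) or (B) counting them cannot lower the entropy.}

\section{Equality of the two entropies}

Both inequalities will come from the following proposition. It turns any splitting of $\mu$ along $\Q$ into a code which is of both kinds at once.

\begin{prop}\label{key}
Let $g:[0,1]\to\R$ be concave with $g(0)\ge0$. Let $\mu=\sum_{i\in I}\nu_i$ be a finite or countable sum of nonzero measures, where $\nu_i(X\setminus Q_i)=0$ for some sets $Q_i\in\Q$, not necessarily distinct. Then there are a $\mu$-partition $\P\prec\Q$ and $\m\in W(\mu;\Q)$ such that
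\begin{equation}\label{claim}
\sum_{Q\in\Q}g(\m_Q(X))=\sum_{P\in\P}g(\mu(P))\le\sum_{i\in I}g(\nu_i(X)).
\end{equation}
\end{prop}

\begin{proof}
The masses $x_i:=\nu_i(X)$ are positive and add up to one, so we may number them so that $x_1\ge x_2\ge\cdots$. We put
$$
P_j:=Q_j\setminus\bigcup_{k<j}Q_k.
$$
These sets are disjoint, and $\nu_i$ is concentrated on $Q_i\subset P_1\cup\dots\cup P_i$. Hence
\begin{equation}\label{mass}
x_i=\sum_{j:\,j\le i}\nu_i(P_j), \qquad \mu(P_j)=\sum_{i:\,i\ge j}\nu_i(P_j).
\end{equation}
In particular $\sum_j\mu(P_j)=1$, so the nonempty $P_j$ form a $\mu$-partition $\P\prec\Q$. If $P_j\ne\emptyset$ then $Q_j$ differs from all earlier $Q_k$. We may therefore set $\m_{Q_j}:=\mu_{|P_j}$ for these $j$, and $\m_Q:=0$ for all other $Q\in\Q$. This gives $\m\in W(\mu;\Q)$ and the equality in (\ref{claim}).

If $I$ has one element then $\mu(P_1)=x_1$ and we are done. Otherwise every $x_i$ lies in $(0,1)$, where the concave function $g$ has a finite, nonincreasing right derivative. Let $b_i$ be its value at $x_i$ and let $a_i:=g(x_i)-b_ix_i$. Then
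$$
b_1\le b_2\le\cdots \qquad\text{and}\qquad g(t)\le a_i+b_it \ \text{ for } t\in[0,1].
$$
Taking $t=0$ shows that $a_i\ge0$. By (\ref{mass}),
\begin{align*}
\sum_{P\in\P}g(\mu(P))
&\le\sum_j\big(a_j+b_j\mu(P_j)\big)
=\sum_j a_j+\sum_{i,j:\,j\le i}b_j\,\nu_i(P_j)\\
&\le\sum_i a_i+\sum_{i,j:\,j\le i}b_i\,\nu_i(P_j)
=\sum_i(a_i+b_ix_i)=\sum_i g(x_i).
\end{align*}
Since $a_i\ge0$, $b_i\ge b_1$ and the total mass is one, the negative terms of each series total at most $|b_1|$ in absolute value. The regrouping is thus valid even if the sums are infinite.
\end{proof}

The theorem of \citet[Theorem 3.1]{Sm} now follows by applying the proposition twice.

\begin{theo}\label{main}
Let $f$ and $g$ satisfy the CGEF, or merely (A) or (B) of Observation \ref{obs}. Then, for every $\Q\subset\Sigma$,
$$
\Hv(\mu;\Q)=H(\mu;\Q).
$$
\end{theo}

\begin{proof}
We may assume (A), so that $f$ preserves the inequality (\ref{claim}).

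Given $\m'\in W(\mu;\Q)$, we apply Proposition \ref{key} to the nonzero measures $\m'_Q$. We obtain a $\mu$-partition $\P\prec\Q$ with $h(\mu;\P)\le\hv(\mu;\m')$.

Given a $\mu$-partition $\P'\prec\Q$, we apply it to the nonzero measures $\mu_{|P}$, $P\in\P'$. We obtain $\m\in W(\mu;\Q)$ with $\hv(\mu;\m)\le h(\mu;\P')$.

Thus the two infima are equal. In particular, if one is taken over the empty set then so is the other.
\end{proof}

\section{Application to the entropy of a mixture}

Because Proposition \ref{key} allows repeated sets, it applies directly to mixtures. We illustrate this with the bounds of \citet[Theorem 4.1]{Sm}. For $\alpha\in(0,\infty)\setminus\{1\}$, the Tsallis entropies $h_\alpha^T$ and $H_\alpha^T$ correspond to
$$
f(x)=x, \qquad g(x)=\frac{x^\alpha-x}{1-\alpha}.
$$
On $[0,1]$ this $g$ is concave and nonnegative, vanishes at zero and satisfies
\begin{equation}\label{product}
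g(px)=p^\alpha g(x)+x\,g(p).
\end{equation}

\begin{theo}
Let $\alpha\in(0,\infty)\setminus\{1\}$ and $\Q\subset\Sigma$. Let $\mu=\sum_{k=1}^n p_k\mu_k$, where the $\mu_k$ are probability measures and the $p_k$ are positive with sum one. Then
$$
\sum_{k=1}^n p_kH_\alpha^T(\mu_k;\Q)\le H_\alpha^T(\mu;\Q)
\le\sum_{k=1}^n p_k^\alpha H_\alpha^T(\mu_k;\Q)+\frac{\sum_{k=1}^n p_k^\alpha-1}{1-\alpha}.
$$
\end{theo}

\begin{proof}
For the lower bound we follow \'Smieja. A $\mu$-partition $\P\prec\Q$ is a $\mu_k$-partition for every $k$, and concavity gives $h_\alpha^T(\mu;\P)\ge\sum_k p_kh_\alpha^T(\mu_k;\P)$. It remains to take the infimum over $\P$.

For the upper bound we may assume that every $H_\alpha^T(\mu_k;\Q)$ is finite. We choose $\mu_k$-partitions $\P_k\prec\Q$ and apply Proposition \ref{key} to the nonzero measures $p_k(\mu_k)_{|P}$, where $1\le k\le n$ and $P\in\P_k$. Together with (\ref{product}) this gives
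$$
H_\alpha^T(\mu;\Q)\le\sum_{k=1}^n\sum_{P\in\P_k}g(p_k\mu_k(P))
=\sum_{k=1}^n p_k^\alpha h_\alpha^T(\mu_k;\P_k)+\sum_{k=1}^n g(p_k).
$$
The bound follows on taking the infimum over each $\P_k$.
\end{proof}

\section{Conclusion}

Under the CGEF, the equality of classical and weighted entropy rests on one fact about a concave function: a larger mass has a supporting line of no larger slope. Sending each point to the heaviest piece whose set contains it therefore cannot increase the entropy. This operation accepts deterministic and random codes alike and returns a code of both kinds, which proves the two inequalities together. It also gives the upper bound for the Tsallis entropy of a finite mixture.

\end{document}
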